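# Hardness of Stabilizing Grand Cooperation via Cost Adjustment: A One-Variable Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost adjustment stabilizes an integer minimization game by changing its cost coefficients as little as possible, subject to a prescribed cooperation scheme and a prescribed range for the total cost. Liu, Qi, and Xu proved that this constrained inverse optimization problem is NP-hard, using a bin packing game with $3n+4$ variables for $n$ players and two lemmas. In this paper, we prove their theorem with one binary variable and no lemmas. The only external fact used is the NP-completeness of PARTITION. In our instances, every coalition's cost is found by comparing two integers, and the grand coalition has only one feasible solution. Two separate variants, each with one integer variable, show that the problem is strongly NP-hard and that it is NP-hard for subadditive games.

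**Keywords:** cooperative game • cost adjustment • inverse optimization • integer minimization game • NP-hardness

## 1. Introduction

Players who undertake a task together must agree on how to divide its cost. A division belongs to the *core* if no coalition is charged more than it would spend alone. When the core is empty, an outside authority may intervene to keep the players together. Liu et al. (2024) proposed doing so by *cost adjustment*, in games whose coalition costs are optimal values of integer linear programs (ILPs). The authority changes the objective shared by these programs so that the core is nonempty, a given scheme is optimal for the grand coalition, and the cost of that scheme lies in a given range. Finding the smallest such change is their *constrained inverse optimization problem* (CIOP).

Theorem 1 of Liu et al. (2024) states that solving the CIOP is NP-hard in general. We give a simpler proof of that theorem. Section 1.1 shows the idea on an example, Section 1.2 discusses earlier work, Section 1.3 compares the two proofs, and Section 1.4 lists the results.

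### 1.1. Motivating Example

Give each player a positive size. Suppose that every coalition pays a fee $d>0$, but the fee is waived for a coalition that holds exactly half of the total size.

- With sizes $(1,2,5)$, no coalition obtains the waiver. Dividing the fee equally among the three players is then stable.
- With sizes $(1,2,3)$, both $\{1,2\}$ and $\{3\}$ obtain it. Neither will pay anything toward the fee of the grand coalition, so no positive fee is stable.

Thus, to know whether the fee must be adjusted, the authority must know whether the sizes can be divided into two equal parts. Our proof consists of writing this game as an ILP.

### 1.2. Core Nonemptiness and Inverse Optimization

Two lines of research bear on the complexity of the CIOP. The first concerns the core, whose nonemptiness is hard to test in general (Deng and Papadimitriou 1994). Taking the numbers of a PARTITION instance as players, and observing that the two halves cannot both be satisfied, is a known device for weighted voting games. See Elkind et al. (2009) and, in particular, Bachrach et al. (2009, theorem 4.1 of the arXiv version). We borrow this device. Lee et al. (2026) give related hardness results for stable coalition structures in games defined by integer programs.

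The second line concerns inverse optimization. With one player and an unrestricted cost range, the CIOP is an inverse integer program. Bulut and Ralphs (2021) prove that a decision version of inverse mixed integer optimization is coNP-complete, in a model where the target solution need not be feasible. A proof along this line needs a hard forward problem, because a problem that is polynomially solvable for every linear objective has a polynomially solvable inverse under the $L_1$ norm (Ahuja and Orlin 2001). Our proof uses neither result, and its forward problems are trivial.

Liu et al. (2024, section 3.1) caution that the hardness of core testing does not by itself prove their theorem, because the prescribed scheme must also be optimal. We meet that requirement by leaving the grand coalition only one feasible solution. The closest construction to ours is their example 1, a two-player game with one binary variable, which they use to show that the CIOP can be infeasible. It is the special case of our game with sizes $(1,1)$.

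### 1.3. One Variable vs. Bin Packing

The proof of Liu et al. (2024) is the only earlier proof of the theorem known to us. Both proofs start from PARTITION with $n$ numbers. Table 1 compares ours with the reduction presented in their section 3.1.

**Table 1.** Comparison of the Two Reductions

| | Liu et al. (2024) | This paper |
|---|---|---|
| Binary variables | $3n+4$ | $1$ |
| Constraints other than bounds | $4n+4$ | $2$ |
| Problem faced by a coalition | Variant of bin packing | Comparing two integers |
| Prescribed scheme | A packing that must be constructed | The constant $1$ |
| Auxiliary lemmas | Two | None |
| Requirement that encodes PARTITION | Optimality of the scheme | Nonemptiness of the core |

To see the last row, note that under their original costs the grand coalition pays at most three and every other coalition pays at least three. The equal division therefore always lies in the core of their game.

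### 1.4. Contributions, Results, and Organization

First, we prove the NP-hardness of the CIOP directly from PARTITION. Second, the same proof shows that hardness persists when only one coefficient is adjustable and the prescribed scheme is optimal for every value of it. It also shows that deciding feasibility is coNP-hard. Finally, we adapt the construction to games with bounded integer data and, separately, to subadditive games.

Section 2 defines the problem. Section 3.1 contains the entire proof of the main theorem, and Section 3.2 records its consequences. Section 4 presents the two variants, and Section 5 concludes. The supplementary results are proved in the appendix.

## 2. Formulation of Cost Adjustment

We use the definitions of Liu et al. (2024). Integer minimization games go back to Caprara and Letchford (2010).

### 2.1. Preliminaries: Core and Integer Minimization Game

Let $N=\{1,\dots,n\}$ be the set of players. A *coalition* is a nonempty set $S\subseteq N$, and $y(S)\in\{0,1\}^n$ is its incidence vector. For $a\in\mathbb R^n$, write $a(S)=\sum_{j\in S}a_j=a^Ty(S)$.

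**Definition 1.** An *integer minimization* (IM) *game* is specified by $A\in\mathbb Z^{p\times q}$, $B\in\mathbb Z^{p\times n}$, $E\in\mathbb Z^p$, and a cost vector $c\in\mathbb R^q$. The cost of coalition $S$ is
$$\pi(S;c)=\min\{c^Tx:\ Ax\ge By(S)+E,\ x\in\mathbb Z^q\}, \tag{1}$$
where the feasible region must be nonempty and bounded for every coalition.

The core, $\mathrm{Core}(N,\pi(\cdot;c))$, consists of all $\alpha\in\mathbb R^n$ such that $\alpha(N)=\pi(N;c)$ and $\alpha(S)\le\pi(S;c)$ for every coalition $S$.

### 2.2. Formulation: The CIOP

An instance consists of an IM game, weights $\omega\in\mathbb R^q_+$, a solution $x^0$ feasible in (1) for $S=N$, and a range $[l,u]$ whose endpoints may be infinite. The problem is
$$\min_{d\in\mathbb R^q}\ \sum_{k=1}^q\omega_k|d_k-c_k| \tag{2a}$$
$$\text{s.t.}\quad \mathrm{Core}(N,\pi(\cdot;d))\ne\emptyset, \tag{2b}$$
$$d^Tx^0=\pi(N;d), \tag{2c}$$
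$$l\le\pi(N;d)\le u. \tag{2d}$$
Finite input data are rational and encoded in binary. An infeasible instance has optimal value $+\infty$.

## 3. Hardness of the CIOP

### 3.1. Complexity Result

We reduce from PARTITION, which is NP-complete (Garey and Johnson 1979, problem SP12). Given positive integers $s_1,\dots,s_n$ with sum $T$, it asks whether some $H\subseteq N$ satisfies $2s(H)=T$. Call such a set a *half*. The complement of a half is a half, and neither $\emptyset$ nor $N$ is a half.

Consider the game
$$\pi(S;d)=\min\{dx:\ Tx\ge|2s(S)-T|,\ x\in\{0,1\}\}. \tag{3}$$
It has the form (1), with one integer variable and the three rows
$$Tx\ge 2s^Ty(S)-T,\qquad Tx\ge -2s^Ty(S)+T,\qquad -x\ge-1,$$
the first two of which imply $x\ge0$. Set $c=\omega=x^0=1$, and fix any range $[l,u]$ containing $1$. This instance is written down in polynomial time.

Because $0\le s(S)\le T$, the value $x=1$ is feasible for every coalition. The value $x=0$ is feasible exactly for the halves. Hence, for every $d>0$,
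$$\pi(S;d)=\begin{cases}0&\text{if $S$ is a half,}\\ d&\text{otherwise.}\end{cases} \tag{4}$$

- *Suppose that no half exists.* Under $d=1$, every coalition has cost $1$. Thus, (2c) and (2d) hold, and $(1/n,\dots,1/n)$ lies in the core. The optimal value is $0$.
- *Suppose that a half $H$ exists.* Under any $d>0$, a core allocation $\alpha$ would give
$$d=\alpha(N)=\alpha(H)+\alpha(N\setminus H)\le0+0,$$
which is impossible. Thus, every feasible $d$ is at most $0$, and the optimal value is at least $1$.

Solving the CIOP therefore decides PARTITION. This proves Theorem 1.

**Theorem 1.** *Solving the CIOP is NP-hard. More precisely, for any fixed range $[l,u]$ containing $1$, it is NP-hard to distinguish optimal value $0$ from optimal value at least $1$. This holds even when $q=1$, $p=3$, $c=\omega=x^0=1$, and $x^0$ is the only feasible solution for the grand coalition.*

**Remark 1.** The theorem covers $l=-\infty$ and $u=+\infty$, the range used in the reduction of Liu et al. (2024). It also covers $l=u=cx^0$, where the players must share exactly the original cost. The proof is unchanged if adjusted costs are required to be nonnegative.

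### 3.2. Feasibility and Approximation

The two cases above also give Corollary 1. Its first part recovers remark 1 of Liu et al. (2024).

**Corollary 1.** *Consider the instances of Section 3.1, with a fixed range $[l,u]$ containing $1$.*

(i) *Deciding whether the original cost $c$ is feasible for the CIOP is coNP-hard.*

(ii) *If $l>0$, deciding whether the CIOP has a feasible solution is coNP-hard.*

(iii) *If $l\le0$, the CIOP is always feasible. Unless $\mathrm P=\mathrm{NP}$, however, no polynomial-time algorithm always returns a feasible solution whose objective value is within a finite factor of the optimum.*

## 4. Extensions to Two IM Games

The game (3) may involve large numbers, and two disjoint coalitions may pay more together than apart. The following variants show that neither feature is needed for hardness. Theorem 1 does not depend on them.

### 4.1. A Game with Bounded Data

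In SET SPLITTING, we are given a nonempty family $\mathcal F$ of nonempty subsets of $N$, each with at most three elements. The question is whether some $H\subseteq N$ *splits* $\mathcal F$, meaning that every $F\in\mathcal F$ meets both $H$ and $N\setminus H$. This problem is NP-complete (Garey and Johnson 1979, problem SP4). Define
$$\pi_{\rm SS}(S;d)=\min\{dx:\ x+|F\cap S|\ge1,\ x+|F\setminus S|\ge1\ \ \forall F\in\mathcal F,\ x\in\{0,1\}\}. \tag{5}$$
Letting splitting sets play the role of halves gives Proposition 1.

**Proposition 1.** *For any fixed range containing $1$, the CIOP is NP-hard when $q=1$, $c=\omega=x^0=1$, and all entries of $A$, $B$, and $E$ lie in $\{-2,-1,0,1\}$, with the number of rows unrestricted. In particular, the CIOP is strongly NP-hard.*

### 4.2. A Subadditive Game

A game is *subadditive* if $\pi(S\cup S';c)\le\pi(S;c)+\pi(S';c)$ for all disjoint coalitions $S$ and $S'$. We obtain this property by adding one player. Greco et al. (2010) use an auxiliary player for the similar purpose of making a hard game cohesive.

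Return to the PARTITION instance, and add a player $0$ with $s_0=0$. For nonempty $S\subseteq N\cup\{0\}$, define
$$\pi_{\rm SA}(S;d)=\min\{dx:\ 2T(x-y_0(S))\ge|2s(S)-Ty_0(S)|,\ x\le2|S|,\ x\in\mathbb Z\}. \tag{6}$$
For $d>0$, every coalition now pays $d$ or $2d$, which leads to Proposition 2.

**Proposition 2.** *For any fixed range containing $2$, the CIOP is NP-hard for subadditive IM games with $q=1$, $p=3$, $E=0$, and $c=\omega=1$, where $x^0=2$ is optimal for the grand coalition under $c$.*

## 5. Conclusion

The NP-hardness of cost adjustment follows from a game with a single fee that is waived for the halves of a PARTITION instance. The difficulty in this game comes entirely from the requirement of a nonempty core. Hence, unless $\mathrm P=\mathrm{NP}$, efficient algorithms for all coalition problems under all cost vectors do not suffice to solve the CIOP efficiently.

Our games were designed for the reduction. They do not settle the complexity of cost adjustment in specific applied families, such as traveling salesman or capacitated facility location games.

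## Appendix. Proofs of the Supplementary Results

**Proof of Corollary 1.** By Section 3.1, $d=1$ is feasible if no half exists, and every feasible $d$ is at most $0$ if a half exists. This proves (i).

For (ii), Constraints (2c) and (2d) force $d\ge l>0$. The CIOP is therefore feasible exactly when no half exists.

For (iii), $d=0$ is feasible, because all coalition costs vanish, the zero allocation lies in the core, and $0\in[l,u]$. If no half exists, the optimum is $0$, so an algorithm with a finite approximation factor must return $d=1$. If a half exists, it must return some $d\le0$. Its output thus decides PARTITION. ∎

**Proof of Proposition 1.** The rows of (5) are $x\ge0$, $-x\ge-1$, and, for each $F\in\mathcal F$,
$$x\ge-\sum_{j\in F}y_j(S)+1,\qquad x\ge\sum_{j\in F}y_j(S)+1-|F|.$$
Their entries lie in the stated set. The value $x=1$ is always feasible, and $x=0$ is feasible exactly when $S$ splits $\mathcal F$. Hence, (4) holds with splitting sets in place of halves. The complement of a splitting set is a splitting set, and neither $\emptyset$ nor $N$ is one. The two cases of Section 3.1 use only these facts. The optimal value is therefore $0$ if no splitting set exists and at least $1$ otherwise. ∎

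**Proof of Proposition 2.** The rows of (6) are
$$2Tx\ge2s(S)+Ty_0(S),\qquad 2Tx\ge-2s(S)+3Ty_0(S),\qquad -x\ge-2|S|.$$
Each right-hand side is linear in $y(S)$, so $E=0$.

If $0\notin S$, the lower bound on $x$ is $s(S)/T\in(0,1]$. If $0\in S$, it is $1+|2s(S)-T|/(2T)\in[1,3/2]$. The upper bound $2|S|$ is at least $2$. Every feasible region is therefore nonempty and bounded, and for $d>0$,
$$\pi_{\rm SA}(S;d)=\begin{cases}d&\text{if $0\notin S$ or $S\setminus\{0\}$ is a half,}\\ 2d&\text{otherwise.}\end{cases}$$
Under $c=1$, all costs lie in $\{1,2\}$, so the game is subadditive. For every $d>0$, the grand coalition $N\cup\{0\}$ has cost $2d$, attained at $x^0=2$.

Suppose that no half exists. Under $d=1$, every coalition containing player $0$ has cost $2$. Charging $2$ to that player and nothing to the others gives a core allocation. Constraints (2c) and (2d) also hold, so the optimal value is $0$.

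Suppose that a half $H$ exists, and let $d>0$. The coalitions $H\cup\{0\}$, $(N\setminus H)\cup\{0\}$, and $N$ each have cost $d$, and together they contain every player exactly twice. A core allocation would give $4d=2\alpha(N\cup\{0\})\le3d$, which is impossible. Every feasible $d$ is thus at most $0$, and the optimal value is at least $1$. ∎

## References

Ahuja RK, Orlin JB (2001) Inverse optimization. *Oper. Res.* 49(5):771–783.

Bachrach Y, Elkind E, Meir R, Pasechnik D, Zuckerman M, Rothe J, Rosenschein JS (2009) The cost of stability in coalitional games. *Proc. Internat. Sympos. on Algorithmic Game Theory* (Springer, Berlin), 122–134. arXiv:0907.4385.

Bulut A, Ralphs TK (2021) On the complexity of inverse mixed integer linear optimization. arXiv:2104.09002.

Caprara A, Letchford AN (2010) New techniques for cost sharing in combinatorial optimization games. *Math. Programming* 124(1–2):93–118.

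Deng X, Papadimitriou CH (1994) On the complexity of cooperative solution concepts. *Math. Oper. Res.* 19(2):257–266.

Elkind E, Goldberg LA, Goldberg PW, Wooldridge M (2009) On the computational complexity of weighted voting games. *Ann. Math. Artificial Intelligence* 56(2):109–131.

Garey MR, Johnson DS (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness* (W.H. Freeman, New York).

Greco G, Malizia E, Palopoli L, Scarcello F (2010) Non-transferable utility coalitional games via mixed-integer linear constraints. *J. Artificial Intelligence Res.* 38:633–685.

Lee H, Hildebrand R, Büyüktahtakın İE (2026) Cooperative integer programming games: Core stability and optimal coalition structures. Preprint, arXiv:2609.11116.

Liu L, Qi X, Xu Z (2024) Stabilizing grand cooperation via cost adjustment: An inverse optimization approach. *INFORMS J. Comput.* 36(2):635–656.
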